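# On the Exactness of the LP Yolk for Random Electorates

Claude

*Autonomous unpublished manuscript*

**Abstract.** McKelvey's linear program for the yolk uses only the limiting median hyperplanes, and in the worst case its solution, the LP yolk, is an arbitrarily poor approximation. We prove that for large random electorates it is, with high probability, exactly the yolk. Fix any dimension $k\ge2$. Suppose that the $n$ ideal points are drawn independently from a log-concave density, or are obtained by adding independent Gaussian noise of fixed variance to arbitrary points of the unit ball. Then, with probability $1-\tilde O(n^{-1/3})$, the yolk and the LP yolk are both unique and are the same ball. In two dimensions we determine the probability of failure for these models up to logarithmic factors. It is $(\bar r+n^{-1/2})/n$, where $\bar r$ is the yolk radius of the underlying population. For centrally symmetric populations it is therefore $n^{-3/2}$.

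## 1 Introduction

In the spatial model of voting, each voter has an ideal point in $\mathbb R^k$ and ranks policies by their distance from it. When $k\ge2$, usually every policy is defeated by some other policy under majority rule. The *yolk* (Ferejohn et al., 1984; McKelvey, 1986) is a standard substitute for the missing equilibrium. It is a smallest ball meeting every median hyperplane, and its radius controls the uncovered set and the scope for agenda manipulation.

McKelvey (1986) proposed to compute the yolk by a finite linear program with constraints for the *limiting* median hyperplanes, those through $k$ voters. Stone and Tovey (1992) showed that the resulting *LP yolk* can be too small. Koehler (1992) replied with experiments in which limiting median lines frequently did determine the yolk. Since then the two balls have been treated as different objects, and exact algorithms must account for non-limiting hyperplanes (Tovey, 1992; Chan et al., 2022).

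Hu and Bailey (2024) settled the worst case. For an odd number of voters in the plane, the ratio of the radii is at least $1/2$, although the centers can be arbitrarily many radii apart. In all other settings the ratio can be arbitrarily small. They also point out that their examples suggest failure with positive probability under continuous distributions. This leaves the question at issue between Stone–Tovey and Koehler: how often is the linear program wrong?

The closest result is due to McKelvey and Tovey (2010). For samples from an absolutely continuous planar distribution with convex support, they prove that the center and radius of the LP yolk converge almost surely to those of the yolk. This does not show that the balls coincide. For centered populations both radii tend to zero (Tovey, 2010), so it does not control their ratio either. We know of no earlier theorem giving equality with high probability, in any dimension $k\geq 2$.

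### 1.1 Our Contributions

We consider independent voters whose densities satisfy the regularity conditions of Section 2. These conditions are stronger than those of McKelvey and Tovey. They cover every log-concave density, including Gaussians and uniform distributions on convex bodies. They also cover fixed-variance Gaussian perturbations of arbitrary bounded configurations, as in smoothed analysis (Spielman and Teng, 2004).

In every fixed dimension, and for both parities of $n$, we show that the LP yolk equals the yolk with probability $1-\tilde O(n^{-1/3})$. With the same probability the yolk is unique and is the inscribed ball of a simplex of $k+1$ median hyperplanes. Both properties have been assumed in the literature (see, e.g., Feld et al., 1988), and both fail in general (Martin et al., 2016; Hu and Bailey, 2024). In the plane, for the log-concave and Gaussian models, we give upper and lower bounds on the failure probability that match up to logarithmic factors.

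## 2 Notation

Fix $k\ge2$ and let $X=(X_1,\dots,X_n)$ be the ideal points. The closed ball with center $c$ and radius $r$ is $B(c,r)$.

**Definition 1.** An oriented hyperplane is a pair $H=(u,b)$ with $|u|=1$, representing $\{x:u\cdot x=b\}$. Put $H^+=\{x:u\cdot x\ge b\}$ and $-H=(-u,-b)$. The number of points of $X$ in $H^+$ is $N_X(H)$. The *gap* between $H$ and $B=B(c,r)$ is
$$\gamma(H,B)=b-u\cdot c-r .$$
We use the distance $|u-u'|+|b-b'|$ and the measure $dH=du\,db$ on hyperplanes.

**Definition 2.** A hyperplane is *median* if each of its closed sides contains at least $n/2$ voters. It is *limiting* if it also passes through at least $k$ voters. A *yolk* is a smallest ball meeting all median hyperplanes. An *LP yolk* is a smallest ball meeting all limiting ones. The LP is *exact* if the yolk and the LP yolk are both unique and are equal.

**Definition 3.** Let $q$ be an integer with $n/2\le q\le n/2+1$. A *$q$-ball* minimizes $r\in\mathbb R$ subject to $\gamma(H,B(c,r))\le0$ for all $H$ with $N_X(H)\ge q$. Such an $H$ is *active* if its gap is zero, and its *contact point* is then $p=c+ru$.

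If $m(u)$ is the $q$th largest of the numbers $u\cdot X_j$, the center of a $q$-ball minimizes $\max_u\,(m(u)-u\cdot c)$. At most $q-1$ voters lie strictly beyond any hyperplane with nonnegative gap. For $q=\lceil n/2\rceil$, the $q$-balls are the yolks and active hyperplanes are median. The other value of $q$ is needed only in Section 6.

**Definition 4.** The $X_j$ are independent with densities $f_j$. Put
$$G(a,b)=\frac1n\sum_j\mathbb P(a\cdot X_j\ge b).$$
For a constant $A\ge1$ we consider three conditions.

- **(A1)** $f_j(x)\le Ae^{-|x|/A}$ for all $j$ and $x$.
- **(A2)** There is a compact convex set $D\subset B(0,A)$ such that, for all $j$, $\mathbb P(X_j\in D)\ge2/3$ and $f_j\ge1/A$ within distance $1/A$ of $D$.
- **(A3)** $G$ has a locally $A$-Lipschitz gradient on the open set of $(a,b)$ with $1/2<|a|<2$ whose hyperplane is at distance less than $1/A$ from $D$.

An electorate is *standard* if either the $X_j$ share one fixed log-concave density, or each $X_j$ is an arbitrary point of the unit ball plus spherical Gaussian noise of a fixed positive variance. Standard electorates satisfy (A1)–(A3) with $A$ independent of $n$ (Lemma 9 in the appendix).

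Under (A2) there is a unique $\bar m(u)$ with $G(u,\bar m(u))=1/2$. The *population yolk radius* is
$$\bar r=\min_c\max_{|u|=1}\,(\bar m(u)-u\cdot c).$$
The population is *centered* if $\bar r=0$, as it is under central symmetry.

Throughout, $n$ is large and (A1) and (A2) hold. Constants depend only on $k$ and $A$ unless stated otherwise. We write $U\lesssim V$, or $U=\tilde O(V)$, if $U\le C(\log n)^CV$. An event has *overwhelming probability* if its failure probability decays faster than every power of $n$.

## 3 Relationship Between Yolks and LP Yolks: The Random Case

**Theorem 1.** *Fix $k\ge2$ and assume (A1)–(A3). With probability $1-\tilde O(n^{-1/3})$, the LP is exact and the yolk is the inscribed ball of a simplex bounded by $k+1$ limiting median hyperplanes, no two of which share a voter. For a centered population, (A3) is unnecessary and the probability is $1-\tilde O(n^{-1/2})$.*

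**Theorem 2.** *Let $k=2$ and $\varepsilon=\bar r+n^{-1/2}$. Under (A1) and (A2),*
$$\mathbb P(\text{the LP is not exact})\lesssim \varepsilon/n .$$
*For a standard electorate, with constants depending on its density or noise variance,*
$$\mathbb P(\text{the LP yolk has smaller radius than the yolk})\gtrsim \varepsilon/n .$$

Up to logarithms, the failure probability is thus $n^{-3/2}$ for voters uniform in a square and $n^{-1}$ for voters uniform in a triangle. The first rate is summable. Hence, along an infinite sample from a centered log-concave planar density, the LP is almost surely exact for all but finitely many $n$.

A simpler argument shows that failures are almost always very small.

**Proposition 3.** *Fix $k\ge2$ and assume (A1) and (A2). With overwhelming probability, every LP yolk meets all median hyperplanes once its radius is multiplied by a factor $1+\tilde O(n^{-2})$.*

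The difficulty in Theorem 1 is that the active hyperplanes are selected by a global optimization, so they need not resemble typical median hyperplanes. We move a bounded number of voters slightly, so that the active hyperplanes stand out from all competitors. Convexity then lets us locate them one at a time from short lists. This reduces the theorem to a deterministic volume estimate.

## 4 Properties of Random Yolks

Put
$$\Lambda=\log^2n,\qquad \eta=\Lambda^2/n,\qquad \delta=\Lambda^3/n,\qquad \zeta=n^{-1/2}\Lambda^{-4},\qquad M=4k^2 .$$

Fix $M$ points of $\mathbb R^{k-1}$ within $1/(4A)$ of the origin, any $k$ of them affinely independent. Around them place disjoint closed discs of a common radius less than $1/(4A)$. Take this radius so small that any $k$ points from $k$ different discs are affinely independent.

If $H=(u,b)$ meets $D$, copy this figure isometrically into $H$, with the origin at a point of $H\cap D$. Each disc gives a *column*
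$$\{y+hu:\ y\text{ in the disc},\ -\eta\le h<\eta\},$$
with a lower half ($h<0$) and an upper half ($h\ge0$). Every $f_j$ is at least $1/A$ on every column. Moreover,

$$\text{a hyperplane meeting }k\text{ of these }M\text{ columns is within }\delta\text{ of }H\text{ or of }-H. \tag{1}$$

Indeed, its defining affine function is $O(\eta)$ at $k$ bounded points of $H$ that span a simplex of volume bounded below. Its restriction to $H$ therefore has coefficients $O(\eta)$, and $\eta=o(\delta)$.

Write $\#Z$ for the number of voters in a set $Z$. The next lemma is proved in the appendix.

**Lemma 4.** *With overwhelming probability the electorate is* good, *meaning that:*

- **(G1)** *The voters are in general position and lie in $B(0,\Lambda)$, and more than $3n/5$ lie in $D$.*
- **(G2)** *$|\#Z-\mathbb E\#Z|\le\sqrt{\Lambda\,\mathbb E\#Z}+\Lambda$ whenever $Z$ is a half-column or an intersection of two halfspaces. In particular, every half-column contains between $\Lambda$ and $\Lambda^3$ voters.*
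- **(G3)** *The $q$-balls have radius at least $n^{-1/2}\Lambda^{-2}$.*

To locate contact points we use a deterministic function $g$ on hyperplanes meeting $D$, and a tolerance $R$.

- Under (A3), let $v=-\partial_bG$, $g=\nabla_aG/v$ and $R=\Lambda n^{-1/3}$. By (A1) the gradient of $G$ is bounded, and by (A2) $v$ is bounded below.
- For a centered population, $\bar m(u)=u\cdot\bar c$ for some $\bar c$. Let $g\equiv\bar c$ and $R=\Lambda n^{-1/2}$.

In both cases $g$ varies by $O(\delta)$ among hyperplanes within $2\delta$ of each other.

**Lemma 5.** *Let $B=B(c,r)$ be a $q$-ball of a good electorate.*

1. *We have $r\le A$, $|c|\le2A$ and $|r-\bar r|=O(\sqrt{\Lambda/n})$. Every active hyperplane meets $D$.*
2. *The contact point of an active hyperplane lies in the convex hull of the voters on it.*
3. *There are $t\le k+1$ distinct active hyperplanes and weights $\mu_i>0$ with $\sum\mu_i=1$ and $\sum\mu_iu_i=0$.*
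4. *The normals of any two active hyperplanes satisfy $|u+u'|\ge\zeta$.*
5. *In either case of Theorem 1, the contact point $p$ of an active $H$ satisfies $|p-g(H)|\le R$.*

Parts 2 and 3 are optimality conditions. Versions of them appear in Tovey (1992) and Hu and Bailey (2024).

*Proof.* (1) Every halfspace with $q$ voters meets $D$, so $B(0,A)$ is feasible. Every halfspace containing $D$ has at least $q$ voters, so
$$\operatorname{dist}(c,D)\le\max(r,0). \tag{2}$$
This uses only (G1). An active hyperplane has at most $n/2$ voters strictly on each side, so it meets the convex set $D$. Finally, $G(u,\cdot)$ decreases at a rate bounded below near $\bar m(u)$. Thus (G2) gives $|m(u)-\bar m(u)|=O(\sqrt{\Lambda/n})$ for all $u$.

(2) The convex hull of the voters in $H^+$ meets $B$, since otherwise a separating hyperplane would violate a constraint. It can meet $B$ only at the contact point.

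(3) If $0$ were outside the convex hull of the active normals, a small move of $c$ would decrease $\max_u(m(u)-u\cdot c)$. Now apply Carathéodory's theorem.

(4) Suppose $|u+u'|<\zeta$. By (G3), every voter $x$ satisfies
$$(u\cdot x-b)+(u'\cdot x-b')=(u+u')\cdot(x-c)-2r\le2\Lambda\zeta-2r<-\eta .$$
So no voter lies in both $H^+$ and $H'^+$, and a voter in a lower half-column of $H$ lies in neither. This contradicts $2q\ge n$.

(5) In the centered case, the estimates in part 1 show that $r$ and $|c-\bar c|$ are $O(\sqrt{\Lambda/n})$.

Now assume (A3). Since $G$ is homogeneous of degree zero, $g(H)\in H$. Write $g(H)-p=we$, where $w\ge0$ and $e\perp u$ is a unit vector. Put $u_\psi=u\cos\psi+e\sin\psi$ and $H_\psi=(u_\psi,u_\psi\cdot c+r)$. Then
$$G(H_\psi)-G(H)=vw\psi+O(\psi^2).$$
Take $\psi=n^{-1/3}$. By (A1), the two wedges between $H$ and $H_\psi$ have expected counts $O(n\psi)$. Since $H_\psi$ has gap zero, $N_X(H_\psi)\le q-1+k$. Hence (G2) gives
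$$k\ge N_X(H_\psi)-N_X(H)\ge vwn^{2/3}-O(\sqrt\Lambda\,n^{1/3}),$$
so $w\le R$. ∎

The balance in the last step is the familiar cube-root balance of Kim and Pollard (1990).

*Proof of Proposition 3.* Let the electorate be good and let $H=(u,b)$ be median, so that $H$ meets $D$. Consider the cone of all $(a,\beta)$ for which each $a\cdot X_j-\beta$ either is zero or has the same sign as $u\cdot X_j-b$. This polyhedral cone is pointed, and its extreme rays are limiting median hyperplanes $H_i=(u_i,b_i)$.

Each $H_i$ weakly separates the voters in the two halves of every column of $H$. By (1) it is within $\delta$ of $H$ or $-H$. The second alternative would put all voters within $O(\Lambda\delta)$ of $H$, contrary to (G2).

Write $(u,b)=\sum t_i(u_i,b_i)$ with $t_i\ge0$. Then $1=\sum t_i\,u\cdot u_i\ge(1-\delta^2/2)\sum t_i$. For an LP yolk $B(c',r')$ it follows that
$$|b-u\cdot c'|\le r'\sum t_i\le \frac{r'}{1-\delta^2/2}.\qquad∎$$

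## 5 Exactness of the LP Yolk in Every Dimension

We first describe the configurations that can support a yolk, without reference to the remaining voters.

**Definition 5.** A *system* is a list of $t\le k+1$ affine flats $E_1,\dots,E_t$ for which there exist

- a ball $B(c,r)$ with $0<r\le A$ and $|c|\le2A$, and
- distinct unit vectors $u_i$ and weights $\mu_i>0$ with $\sum\mu_i=1$ and $\sum\mu_iu_i=0$,

such that $p_i=c+ru_i$ lies in $E_i$, and $E_i$ lies in $H_i=(u_i,u_i\cdot c+r)$.

For every ball $B'$ of radius $r'$,
$$\sum_i\mu_i\,\gamma(H_i,B')=r-r'. \tag{3}$$
If $B'$ meets $E_i$, then $\gamma(H_i,B')\le0$. Applying this in both directions to two balls of one system shows that their radii agree and all these gaps vanish. Thus a system determines $r$ and the $H_i$, though possibly not $c$.

**Definition 6.** Put $Q=q+k^2+k$. A system is *isolated* in a finite list of points $Y$ if

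- $N_Y(H_i)\ge Q$ for all $i$, and
- for some ball $B$ of the system, every $H$ with $\gamma(H,B)\ge0$ and $N_Y(H)\ge Q$ is within $\delta$ of some $H_i$.

**Definition 7.** A *type* is a list of $t\le k+1$ nonempty sets $J_i\subset\{1,\dots,s\}$, each of size at most $k$, that cover all indices except possibly one *spare* index. It is *regular* if the $J_i$ are disjoint and have size $k$.

A *frame* of this type is a tuple $x\in B(0,\Lambda)^s$ in general position such that the flats $E_i=\operatorname{aff}\{x_j:j\in J_i\}$ form a system, each $H_i$ meets $D$, and $|u_i+u_l|\ge\zeta$ for all $i,l$. The frame is *realized* if its entries are voters and one of its balls is a $q$-ball for which all the $H_i$ are active.

There are $O(1)$ types. By Lemma 5, every $q$-ball of a good electorate gives a realized frame, with $J_i$ indexing all the voters on $H_i$.

The next lemma turns probabilities into volumes. It is related in spirit to the winner-gap arguments of smoothed analysis (Beier and Vöcking, 2006).

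**Lemma 6.** *For every Borel set $\mathcal X$ of frames of one type with $s$ indices,*
$$\mathbb P(X\text{ is good and some }x\in\mathcal X\text{ is realized})\lesssim n^s\sup_Y\operatorname{vol}\{x\in\mathcal X:x\text{ is isolated in }Y\}.$$

*Proof.* Fix an ordered list of $s$ voters and their positions $x\in\mathcal X$. Let $X'$ denote the other voters. Let $\mathcal F$ be the set of values of $X'$ for which the electorate is good and $x$ is realized. It suffices to prove
$$\mathbb P(X'\in\mathcal F)\lesssim\mathbb P(x\text{ is isolated in }X'). \tag{4}$$
Indeed, the density of $x$ is at most $A^s$. Integrating (4) over $x$, using Fubini's theorem and summing over the lists of voters gives the lemma.

Fix $M$ columns for each $H_i$. Given $X'\in\mathcal F$, use (G2) to choose distinct points of $X'$, one from the lower half of each of the $tM$ columns. Translate each point chosen for $H_i$ by $\eta u_i$, into the upper half of its column. Call the result $Y$. We claim that $x$ is isolated in $Y$.

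The halfspace $H_i^+$ gains the $M$ points chosen for $H_i$. It can lose a point chosen for $H_l$ only if $u_i\cdot u_l<0$ and $H_i$ meets that point's column. If it lost $k$ such points, (1) would give $|u_i+u_l|\le\delta<\zeta$. Since $s\le k^2+k+1$, we obtain
$$N_Y(H_i)\ge q-s+M-k(k-1)\ge q+2k^2-1\ge Q .$$

Next let $B$ be the $q$-ball realizing $x$, and suppose that $\gamma(H,B)\ge0$ and $N_Y(H)\ge Q$. Before the move, $H^+$ held at most $q-1+k$ points. It has gained more than $(k+1)(k-1)$, so it has gained $k$ points chosen for the same $H_l$. Thus $u\cdot u_l>0$, and (1) puts $H$ within $\delta$ of $H_l$. This proves the claim.

For a fixed choice of the $tM$ indices, the map $X'\mapsto Y$ is a translation. It reduces the joint density by a factor of at most $A^{2tM}$. A resulting $Y$ has at most $2\Lambda^3$ points in each upper half-column, so it arises from at most $(2\Lambda^3)^{tM}$ choices of indices. Summing over the choices proves (4), with factor $(2A^2\Lambda^3)^{tM}$. ∎

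We now show that a fixed $Y$ admits few isolated systems. The argument resembles the violation principle used in low-dimensional linear programming (Clarkson, 1995). It needs no lower bound on the weights $\mu_i$.

**Lemma 7.** *Fix $Y$. To every list $\mathcal C$ of at most $k$ flats one can measurably assign a list $L(\mathcal C)$ of $k+1$ hyperplanes with the following property. Every system isolated in $Y$ can be ordered so that, for each $i$, $H_i$ is within $\delta$ of a member of $L(E_1,\dots,E_{i-1})$.*

*Proof.* It suffices to arrange that every isolated system properly containing $\mathcal C$ has a flat $E_i\notin\mathcal C$ with $H_i$ within $\delta$ of a member of $L(\mathcal C)$.

Suppose that, among the isolated systems containing $\mathcal C$, one has least radius $r'$. Let $B'$ be a ball witnessing its isolation. Let $L(\mathcal C)$ list its hyperplanes, with repetitions if necessary.

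Take any isolated system properly containing $\mathcal C$. For this system the sum (3) is nonnegative. The flats in $\mathcal C$ meet $B'$, so their terms are nonpositive. Hence some $E_i\notin\mathcal C$ has $\gamma(H_i,B')\ge0$. Since $N_Y(H_i)\ge Q$, isolation of the minimal system puts $H_i$ within $\delta$ of a listed hyperplane.

If the least radius is not attained, take a minimizing sequence whose lists converge and use the limiting list. The same argument applies to all sufficiently late terms of the sequence. If no isolated system contains $\mathcal C$, any list will do.

For fixed $Y$, the required relation between $\mathcal C$ and $L(\mathcal C)$ is semialgebraic. It therefore has a semialgebraic, hence Borel, selection (van den Dries, 1998, Chapter 6). ∎

We will use a form of the Blaschke–Petkantschin formula. Let each of $W_1,\dots,W_k$ be either $\mathbb R^k$ or a hyperplane. Consider points $x_j\in W_j$ spanning a hyperplane $H$ different from every $W_j$. With one orientation chosen for each $H$,
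$$\prod_j d_{W_j}x_j=(k-1)!\,\Delta(x)\,dH\prod_j\frac{d_{H\cap W_j}x_j}{\sigma_j}. \tag{5}$$
Here $d_W$ is Lebesgue measure on $W$, and $\Delta(x)$ is the $(k-1)$-volume of the simplex. We put $\sigma_j=1$ if $W_j=\mathbb R^k$; otherwise $\sigma_j$ is the sine of the angle between $H$ and $W_j$.

The case in which all $W_j=\mathbb R^k$ is classical (Schneider and Weil, 2008, Section 7.2), and the general case is the same change of variables. A unit displacement in $W_j$ normal to $H\cap W_j$ changes the height of $x_j$ over $H$ by $\sigma_j$. The $k$ heights depend on $H$ with Jacobian $(k-1)!\Delta$. In our applications $\Delta\lesssim1$.

Call a frame *localized* if, for one of its balls, $p_i\in\operatorname{conv}\{x_j:j\in J_i\}$ and $|p_i-g(H_i)|\le R$ for all $i$.

**Lemma 8.** *Fix $Y$ and a type that is not regular and has no spare index. The localized frames of this type that are isolated in $Y$ have volume $\lesssim R\delta^s$.*

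*Proof.* After summing over orderings, we may assume that the frame is ordered as in Lemma 7. Let $i$ be the first index for which $|J_i|<k$ or $J_i$ meets an earlier $J_l$.

A point that first occurs in $J_l$ lies within $2\Lambda\delta$ of one of $k+1$ hyperplanes determined by the earlier points. These slabs have volume $\lesssim\delta$ inside $B(0,\Lambda)$. Integrating in reverse order, each point that first occurs after $J_i$ contributes a factor $\lesssim\delta$.

Apply (5) to the disjoint $k$-tuples $J_1,\dots,J_{i-1}$. By Lemma 7, their hyperplanes range over a bounded set $\mathcal Z$ of measure $O(\delta^{k(i-1)})$. Fix these hyperplanes, and fix the listed hyperplane $H'$ within $\delta$ of $H_i$. The list depends on the earlier points only through their hyperplanes. Each earlier point may therefore be integrated freely over its own hyperplane, inside $B(0,\Lambda)$.

Say that $J_i$ has $m$ *old* points, which occurred earlier, and $|J_i|-m$ *new* points. Let $\alpha$ be the least sine of an angle between two earlier hyperplanes, with $\alpha=1$ if $i\le2$. We claim that the remaining variables have measure
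$$\lesssim R\,\delta^{|J_i|-m}\,\bigl(1+\log(1/\alpha)\bigr). \tag{6}$$

*Case 1: $|J_i|<k$.* Each new point has height at most $2\Lambda\delta$ over $H'$, which supplies the power of $\delta$. Suppose an old point belongs to a hyperplane whose angle with $H'$ has sine at least $1/2$. That point is confined to a strip of width $\lesssim\delta\le R$ in its hyperplane, and (6) follows.

Otherwise, use the orthogonal projections onto $H'$ as coordinates for the points of $J_i$, together with the heights of the new points. The Jacobians are bounded. By localization, some convex combination of the projections lies within $O(R)$ of a point depending only on $H'$.

Cover the possible coefficient vectors by an $R$-net of size $O(R^{1-|J_i|})$. For each net vector, once the other projections are fixed, the projection with the largest coefficient is confined to a ball of radius $O(\Lambda R)$ in $H'$. The projections thus have total measure $\lesssim R^{1-|J_i|}R^{k-1}\le R$.

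*Case 2: $|J_i|=k$ and $m\ge1$.* By (5), the measure is
$$\lesssim\int\prod_{j\text{ old}}\sigma_j^{-1}\,du_i\,db_i ,$$
where $u_i$ ranges over a cap of radius $\delta$. Let $\sigma$ be the least of these $\sigma_j$, attained at the earlier hyperplane $H_l$.

We show that, for fixed $u_i$, the offset $b_i$ lies in an interval of length $\lesssim R\sigma$. If $\sigma\ge\zeta/2$, this holds because $\delta\lesssim R\zeta$. Suppose $\sigma<\zeta/2$. From
$$\sigma=\tfrac12|u_i-u_l|\,|u_i+u_l|\qquad\text{and}\qquad|u_i+u_l|\ge\zeta$$
we get $u_i\cdot u_l\ge0$ and $|u_i-u_l|\le\sqrt2\,\sigma\le R$. Both hyperplanes are tangent to the same ball, so
$$b_i-b_l=(u_i-u_l)\cdot p_l+\tfrac r2|u_i-u_l|^2=(u_i-u_l)\cdot g(H_l)+O(R\sigma),$$
as required.

It remains to integrate $\sigma\prod\sigma_j^{-1}$ over the cap, which has dimension $k-1$.

- If $m<k$, the integrand is at most $\sigma^{1-m}$, and the integral is $O(\delta^{k-m})$.
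- If $m=k$, the old points come from at least two hyperplanes, since $H_i\neq\pm H_l$ for $l<i$. Some $\sigma_j$ is then at least $\alpha/2$. The integrand is at most $\sigma^{2-k}/\max(\sigma,\alpha/2)$, whose integral is $O(1+\log(1/\alpha))$.

This proves (6).

Finally, for every $z>0$, the part of $\mathcal Z$ where $\alpha<z$ has measure $O(z)$. Splitting at $\alpha=\delta^{k^2}$ gives
$$\int_{\mathcal Z}\bigl(1+\log(1/\alpha)\bigr)\lesssim\delta^{k(i-1)}.$$
Multiplying the contributions gives $R\delta^s$. ∎

*Proof of Theorem 1.* Take $q=\lceil n/2\rceil$. By Lemma 5, a yolk $B(c,r)$ of a good electorate gives a realized, localized frame with no spare index. By Lemmas 6 and 8, the probability that some such frame is not regular is $\lesssim n^sR\delta^s\lesssim R$.

Suppose the frame is regular. Almost surely, any $k$ or fewer hyperplanes spanned by disjoint $k$-tuples of voters have linearly independent normals. Since $\sum\mu_iu_i=0$, we have $t=k+1$ and the normals span $\mathbb R^k$. So the $H_i$ are limiting median hyperplanes bounding a simplex with inscribed ball $B(c,r)$.

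By (3), a ball $B(c',r')$ meeting all the $H_i$ has $r'\ge r$. Equality forces $u_i\cdot(c-c')=0$ for all $i$, and hence $c'=c$. Since $B(c,r)$ meets every median hyperplane, it is both the unique yolk and the unique LP yolk. ∎

## 6 Tight Bounds in Two Dimensions

Let $k=2$. Every frame has three lines, since opposite normals are excluded. By (3), the $q$-ball of a good electorate is therefore unique.

The vector $-u_1$ lies between $u_2$ and $u_3$, so $|u_2-u_3|\ge|u_1+u_2|\ge\zeta$. Also $|u_2+u_3|\ge\zeta$. By symmetry, the angle between any two of the lines has sine at least $\zeta/2$.

*Proof of the upper bound in Theorem 2.* Consider a type with no spare index, $m$ singleton sets $J_i$, and $e$ points shared by two lines. A singleton is a contact point and lies on no other tangent line. No point lies on three tangent lines. Hence $s=6-m-e$.

We parametrize frames by their lines, which determine $(c,r)$ through $b_i=u_i\cdot c+r$. Let $\phi_i$ be the angle of $u_i$, and put $u_i'=du_i/d\phi_i$. Differentiating gives
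$$\omega_i:=db_i-(u_i'\cdot c)\,d\phi_i=u_i\cdot dc+dr .$$
The vectors $(u_i,1)$ are linearly independent, so $dc$ is a linear combination of the $\omega_i$. For the contact point $p_i=c+ru_i$,
$$u_i\cdot dp_i=\omega_i,\qquad u_i'\cdot dp_i=r\,d\phi_i+u_i'\cdot dc. \tag{7}$$
The map that replaces $m$ of the lines by their contact points thus has a triangular Jacobian, of absolute determinant $r^m$.

Apply (5) successively to the other lines. The volume element on frames satisfies
$$dx\lesssim r^m\,\zeta^{-e}\,dH_1\,dH_2\,dH_3\prod d\ell , \tag{8}$$
with one arclength element $d\ell$ for each unshared point on a two-point line.

If a frame is isolated in $Y$, its three lines themselves form an isolated system. By Lemma 7, such triples have measure $O(\delta^6)$. By Lemma 5 we may restrict to $r\lesssim\varepsilon$. Lemma 6 now bounds the probability that a good electorate realizes this type by
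$$\lesssim n^{6-m-e}\,\varepsilon^m\zeta^{-e}\delta^6\lesssim(\varepsilon/n)^m\,n^{-e/2}. \tag{9}$$
If $m=0$, all three lines are limiting and (3) shows that the LP is exact. Summing (9) over the types with $m\ge1$ proves the bound. ∎

For the lower bound, we remove one voter and find a region in which placing that voter makes the LP fail.

*Proof of the lower bound in Theorem 2.* Put $q=\lceil n/2\rceil$. Fix a voter $j$, and let $X'$ be the other $n-1$ voters. The preceding results apply to $X'$ with this $q$. Omitting one voter changes $\bar r$ by $O(1/n)$. When $X'$ is good, its unique $q$-ball $B_0$ has radius $r_0\gtrsim\varepsilon$, by (G3) and Lemma 5.

*Step 1: a well-separated frame.* We claim that there is $\kappa=\Lambda^{-C}$ such that, with probability at least $1/2$, $X'$ is good and $B_0$ has a realized regular frame with two properties:

- each frame point is at least $\kappa$ from the contact point of its line;
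- each frame line is at least $\kappa/n$ from all voters other than its own two.

By (9), non-regular frames have probability $o(1)$. For a regular frame, a failure of either property confines one arclength variable in (8) to a set of length $O(\kappa+\kappa/(n\zeta))=O(\kappa)$, or confines a spare point to a set of area $O(\Lambda\kappa/n)$. Lemma 6 bounds the probability of this by $\tilde O(\kappa)$, uniformly in $\kappa$. A large $C$ proves the claim. Fix such an $X'$.

*Step 2: a family of lines.* Choose coordinates in which $p_1=0$ and $u_1=(0,1)$, and one voter on $H_1$ is $(w,0)$ with $w\ge\kappa$. At least $q-2$ further voters have second coordinate at least $\kappa/n$ and first coordinate at most $2\Lambda$ in absolute value.

Put $\phi_0=\kappa/(20\Lambda n)$. Let $\mathcal A$ consist of the lines $H=((\sin\phi,\cos\phi),b)$ with
$$\phi_0<\phi<2\phi_0,\qquad \kappa\phi_0/4<b<\kappa\phi_0/2 .$$
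This family has measure $\kappa\phi_0^2/4\gtrsim n^{-2}$. The $q-1$ voters just described lie strictly beyond each $H\in\mathcal A$. Also
$$\gamma(H,B_0)=b-r_0(1-\cos\phi)>0,$$
so $N_{X'}(H)\le q-1$. Thus $N_{X'}(H)=q-1$, and no point of $X'$ lies on $H$.

*Step 3: each line produces a failure.* Add the constraint $\gamma(H,\cdot)\le0$ to the program defining $B_0$, and let $B(H)$ be an optimal ball. The program is convex and $B_0$ was its unique optimum. Hence $B(H)$ is tangent to $H$ and has radius $r(H)>r_0$.

Place voter $j$ at the contact point $x(H)$. A halfplane with positive gap from $B(H)$ misses $x(H)$, so $B(H)$ is feasible for the full electorate $X$. Since $N_X(H)=q$, every constraint defining $B(H)$ is also a constraint for $X$. Therefore $B(H)$ is a yolk of $X$.

Adding one voter changes every count by at most one, so the proof of Lemma 5 applies to $X$. It gives three active lines whose normals positively span the plane. By (3), the yolk of $X$ is unique.

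Any active line $H'\ne H$ has $x(H)\notin H'^+$. It is therefore a constraint for $X'$, and $\gamma(H',B_0)\le0$. Since $r(H)>r_0$, (3) shows that $H$ belongs to every positively spanning triple of active lines. All three lines of such a triple are constraints defining $B(H)$, so $B(H)$ is unique as well.

The line $H$ contains only one voter. Thus every limiting median line with gap zero at $B(H)$ has nonpositive gap at $B_0$. There are finitely many limiting lines. Moving the center and radius of $B(H)$ slightly toward those of $B_0$ therefore preserves all LP constraints and decreases the radius. The LP yolk of $X$ is strictly smaller than its yolk.

*Step 4: the probability.* The map $H\mapsto x(H)$ is injective, because $x(H)$ determines the yolk and its tangent line at $x(H)$. The map $H\mapsto B(H)$ is semialgebraic, hence smooth off a closed null set.

At a smooth point, let $H_2,H_3$ be the other two lines of an active triple, and hold them fixed. As $H$ varies, their gaps are nonpositive, and they vanish at the given point. Hence $u_l\cdot dc+dr=0$ for $l=2,3$. The computation (7) then shows that $H\mapsto x(H)$ has Jacobian $r(H)$. Its image has area
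$$\int_{\mathcal A}r(H)\,dH\gtrsim\varepsilon n^{-2}.$$

The density $f_j$ is bounded below on this image. In the Gaussian model this follows from $|x(H)|\le3A$. In the log-concave model, $x(H)$ is within $O(R)$ of $g(H)$, which is the centroid of the density on $H$. As $H$ ranges over the lines meeting $D$, these centroids form a compact subset of the interior of the support.

Hence the event that $X'$ is as in Step 1 and $X_j$ falls in the image has probability $\gtrsim\varepsilon n^{-2}$. On this event, $X_j$ is the contact point of a line that belongs to every positively spanning active triple. So at most three of these $n$ events occur together. Summing over $j$ proves the bound. ∎

## 7 Conclusions and Future Directions

For log-concave electorates, and for fixed-variance Gaussian perturbations of bounded ones, McKelvey's linear program returns the yolk itself with probability tending to one in every fixed dimension. This gives a rigorous asymptotic form of Koehler's observation. In the plane, the anomaly found by Stone and Tovey has probability $(\bar r+n^{-1/2})/n$, up to logarithmic factors.

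Our logarithmic factors are large, so the theorems give no useful numerical guarantee for a small committee. We do not claim that the exponents in Theorem 1 are sharp for $k\ge3$, and it is natural to ask whether the planar rate holds in every dimension. It also remains open how fast $k$ may grow with $n$, and whether (A3) can be dropped for non-centered populations when $k\ge3$.

## A Additional Proofs

*Proof of Lemma 4.* Property (G1) follows from absolute continuity, (A1), and Hoeffding's inequality with (A2).

For (G2), round the parameters of $Z$. Inside $B(0,\Lambda)$, this places $Z$ between two sets that belong to a fixed family of size $n^{O(1)}$ and differ in volume by at most $n^{-2}$. By Bernstein's inequality, each set of the family has at most half the allowed deviation, except with probability $e^{-\Omega(\Lambda)}$. A union bound gives (G2). A half-column has expected count of order $\Lambda^2$, which gives its last assertion.

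For (G3), suppose that (G1) and (G2) hold and that a $q$-ball has radius less than $\rho=n^{-1/2}\Lambda^{-2}$. By (2), its center is within $2\rho$ of a point $z$ in a fixed $\rho$-net of $D$ of size $n^{O(1)}$. Each halfspace $\{u\cdot(x-z)>3\rho\}$ then contains at most $n/2$ voters. By (G2), a slab of width $3\rho$ contains $O(n\rho)$ voters. So every halfspace with $z$ on its boundary contains $n/2+O(n\rho)$ voters.

Take $K=\lceil\Lambda\rceil$ equally spaced hyperplanes through a fixed codimension-two flat containing $z$. They cut space into $K$ pairs of opposite wedges. The counts in each pair must differ by $O(n\rho)$.

We show that this is very unlikely for fixed $z$. By (A2), each $f_j$ is a mixture giving constant weight to the uniform density on $B(z,1/A)$. Condition on which voters use this component, on the pair of wedges containing each of them, and on the positions of all other voters. With overwhelming probability, every pair receives $\Omega(n/K)$ uniform voters. Their choices between the two wedges are independent fair coins.

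Each pair therefore has a difference $O(n\rho)$ with conditional probability
$$O\bigl(n\rho\sqrt{K/n}\bigr)=O(\Lambda^{-3/2})\le\tfrac12,$$
independently of the other pairs. The resulting bound $2^{-K}$ survives a union bound over $z$. ∎

**Lemma 9.** *Standard electorates satisfy (A1)–(A3) with $A$ independent of $n$.*

*Proof.* Conditions (A1) and (A2) are immediate in the Gaussian model. A log-concave density has exponential tails and is continuous and positive on the interior of its convex support. So we may take for $D$ a large compact convex subset of that interior.

For smooth densities, the second derivatives of $G$ at a hyperplane $H$ are bounded by a constant times
$$\max_j\int_H(1+|x|^2)\,(f_j+|\nabla f_j|). \tag{10}$$
This is bounded in the Gaussian model.

Now let $f=e^{-V}$ be smooth and log-concave. Every $H$ sufficiently near $D$ contains a bounded point $x_0$ such that $f$ is bounded below on $B(x_0,\rho_0)$, for a constant $\rho_0>0$. Convexity gives, for every unit vector $e$,
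$$V(x_0+\rho_0e)\ge V(x)+\nabla V(x)\cdot(x_0+\rho_0e-x).$$
Choose $e$ in the direction of $\nabla V(x)$ and multiply by $f(x)$. Since $V$ is bounded below,
$$\rho_0|\nabla f(x)|\le Cf(x)-\nabla f(x)\cdot(x-x_0).$$
The vector field $x-x_0$ is tangent to $H$. Integration by parts on $H$, together with (A1), now bounds (10).

For a general log-concave $f$, convolve with a Gaussian of small variance. The result is smooth and log-concave, and the preceding bounds are uniform as the variance tends to zero. The corresponding functions $G$ converge pointwise, so the Lipschitz bound on their gradients passes to the limit. Increasing $A$ if necessary gives (A3). ∎
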